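# The heavy ball with friction for monotone operators: a square Dini condition for weak convergence

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions l'équation $\ddot u+\gamma\dot u+Au=0$ dans un espace de Hilbert, pour un opérateur monotone lipschitzien $A$ ayant un zéro, dont les dérivées ont leur image numérique dans $\{x+iy: x\ge0,\ |y|\le h(x)\}$, avec $h$ concave et $h(0)=0$. Les trajectoires convergent faiblement dès que $\gamma^2$ dépasse un multiple universel de $\int_0^\infty h(x)^2x^{-2}dx$. Si cette intégrale diverge en $0$ et si $h$ vérifie une condition de régularité, il existe pour tout $\gamma$ un tel opérateur sur $\ell^2$ ayant une trajectoire non bornée.

**Abstract.** We study $\ddot u+\gamma\dot u+Au=0$ in a Hilbert space. The operator $A$ is monotone, Lipschitz continuous and has a zero, and its derivatives have their numerical ranges in $\{x+iy: x\ge 0,\ |y|\le h(x)\}$, with $h$ concave and $h(0)=0$. We prove that all trajectories converge weakly as soon as $\gamma^2$ exceeds an absolute multiple of

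$$\int_0^{+\infty}\frac{h(x)^2}{x^2}\,dx ,$$

whatever the Lipschitz constant of $A$. Conversely, if the integral diverges at $0$ and $h$ satisfies a mild regularity condition, then for every $\gamma>0$ some such operator on $\ell^2$ has an unbounded trajectory. In particular the parabola condition, which governs linear operators, does not ensure convergence for nonlinear ones.

**AMS classification:** 34G20, 34D05, 47H05, 47A12, 47J35.

**Key words:** Heavy ball with friction, monotone operator, numerical range, angle-bounded operator, cocoercivity, weak convergence, Poisson kernel.

## 1 Introduction

In what follows $H$ is a real Hilbert space with scalar product $\langle .,.\rangle$ and norm $|.|$, and $A:H\to H$ is a monotone Lipschitz continuous operator with $S:=A^{-1}(0)\neq\emptyset$. We ask which operators, and how much friction $\gamma>0$, make the trajectories of

$$\text{(HBF)}\qquad \ddot u+\gamma\dot u+Au=0$$

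converge weakly to a point of $S$.

For the first order equation, Bruck [9] found one property, demipositivity, that explains convergence both for convex subdifferentials and for $A=I-T$ with $T$ a contraction (a nonexpansive map). At second order the two cases were settled separately. Alvarez [1] proved that every $\gamma>0$ works for the gradient of a smooth convex function. In order to treat constraints by gradient-projection, Attouch and Alvarez [3] proved that $\gamma>\sqrt2$ works for $I-T$. Attouch and Maingé [4] then treated the sum of a convex gradient and a $\beta$-cocoercive operator under the condition $\beta\gamma^2>1$, and showed by planar examples that the constant $1$ cannot be lowered.

These three thresholds have a common explanation at the linear level. The roots of $s^2+\gamma s+x+iy$ have negative real parts exactly when $y^2<\gamma^2x$. In each case above, the threshold is the least $\gamma$ for which the parabola $y^2\le\gamma^2x$ contains the numerical ranges of the derivatives of all the operators considered. It is therefore natural to introduce the class $\mathcal M_h$ of monotone Lipschitz operators whose derivatives have their numerical ranges in

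$$\Sigma_h=\{x+iy:\ x\ge0,\ |y|\le h(x)\},$$

where $h$ is concave and $h(0)=0$. One would expect a second order Bruck theorem under the condition $\gamma>\sup_x h(x)/\sqrt x$. This is correct for linear operators, by a theorem of Crouzeix [12].

We show that the nonlinear problem is governed by a *different quantity*, the square Dini integral

$$\mathcal D(h)=\int_0^{+\infty}\Big(\frac{h(x)}{\sqrt x}\Big)^2\frac{dx}{x}.$$

Theorem 3.1 gives weak convergence for $A=A_1+A_2$, with $A_1\in\mathcal M_h$ and $A_2$ $\beta$-cocoercive, as soon as

$$\gamma>\beta^{-1/2}+c\sqrt{\mathcal D(h)},$$

where $c$ is an absolute constant. For globally Lipschitz operators, the case $h=0$ gives back the three thresholds above. The theorem also covers operators that are not cocoercive, and it applies to regularized variational inequalities with a friction independent of the constraint and of the regularization.

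Theorem 4.1 is the converse, for functions $h$ such that each $x^{-\alpha}h(x)$ is monotone near $0$. If the integral diverges at $0$, then whenever $\beta\gamma^2<1$ there is a $\beta$-cocoercive operator of $\mathcal M_h$ on $\ell^2$, vanishing at $0$, with an unbounded trajectory. For example, let $h$ be bounded and equal to $\sqrt x\,|\log x|^{-a}$ near $0$, with $a\geq 0$. One friction then serves the whole class $\mathcal M_h$ if and only if $a>1/2$. Likewise, the threshold $\sqrt2$ of [3] cannot be lowered by confining the numerical ranges to a parabola, however thin.

Spectral regions were used by Azizian et al. [5] to obtain local rates, and the phase of a nonlinear system is studied by Chen et al. [11]. Here the conclusions are global and $S$ may be any nonempty closed convex set.

The main ingredient of Theorem 3.1 is a bound on the circulation of $A$ along a curve (lemma 2.3), obtained by a Littlewood–Paley decomposition. Lemma 2.2 is a relative of the transportation formula of Burachik, Sagastizábal and Svaiter [10]. We also use the homotopy argument of Megretski and Rantzer [13], and the final steps follow [1, 3]. The counterexample uses a slowly drifting curve, as do the examples of weak but not strong convergence of Baillon [6] and Bauschke and Tung [8].

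## 2 A numerical range formulation and a circulation inequality

A *profile* is a continuous concave function $h:[0,+\infty[\to[0,+\infty[$ with $h(0)=0$. It is nondecreasing, and $h(x)/x$ is nonincreasing. A pair $(k,b)$ is *admissible* if $h(x)\le kx+b$ for all $x\ge0$.

Let $U,W$ be Lipschitz maps from an open subset of $\mathbb R^2$ into $H$. Their partial derivatives $U_i,W_i$ exist almost everywhere, and we set

$$\omega(W,U)=\langle W_1,U_2\rangle-\langle W_2,U_1\rangle,\qquad \sigma(W,U)=\langle W_1,U_1\rangle+\langle W_2,U_2\rangle,$$

$$\nu(U)=|U_1|^2+|U_2|^2 .$$

**Definition.** A monotone Lipschitz operator $A$ belongs to $\mathcal M_h$ if, for every such $U$ and every admissible pair $(k,b)$,

$$|\omega(AU,U)|\le k\,\sigma(AU,U)+b\,\nu(U)\quad\text{a.e.} \tag{1}$$

Equivalently, $|\omega|\le\nu\,h(\sigma/\nu)$ where $\nu>0$. If $A$ is $\mathcal C^1$ and $w=U_1+iU_2$, then $\langle A'(U)w,w\rangle=\sigma-i\omega$ in the complexified space. So (1) says that the numerical range of each derivative lies in $\Sigma_h$. Rescaling the second variable in (1) gives, for all $\lambda>0$ and with $W=AU$,

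$$|\omega|\le k\big(\lambda^{-1}\langle W_1,U_1\rangle+\lambda\langle W_2,U_2\rangle\big)+b\big(\lambda^{-1}|U_1|^2+\lambda|U_2|^2\big). \tag{2}$$

**Lemma 2.1** *(i) It suffices to check (1) for affine maps $U$.*

*(ii) The class $\mathcal M_h$ contains the Lipschitz gradients of convex functions, and is stable under their addition.*

*(iii) Let $C\subset H$ be nonempty, closed and convex, with normal cone $N_C$, and let $B:C\to H$ be monotone and Lipschitz. Let $A$ be the Yosida approximation of index $\beta>0$ of $B+N_C$. If $U$ is Lipschitz, then $P=U-\beta AU$ takes its values in $C$ and, almost everywhere,*

$$\omega(AU,U)=\omega(BP,P),\qquad\sigma(AU,U)\ge\sigma(BP,P),\qquad\nu(U)\ge\nu(P).$$

**Proof of lemma 2.1.** (i) Approximate $U$ in $W^{1,2}_{loc}$ by piecewise affine maps $U^j$. Then $AU^j\rightharpoonup AU$ in $W^{1,2}_{loc}$. The inequalities $\pm\omega\le k\sigma+b\nu$, tested against nonnegative functions, pass to the limit.

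(ii) In the sense of distributions,

$$\omega(W,U)=\partial_1\langle W,U_2\rangle-\partial_2\langle W,U_1\rangle .$$

Hence $\omega=0$ when $W=\nabla\Phi(U)$, while $\sigma\ge0$ by monotonicity.

(iii) The operator $B+N_C$ is maximal monotone [15], so $A$ is everywhere defined and $\beta$-cocoercive. Put $W=AU$. The map $N=W-BP$ is Lipschitz and $N\in N_C(P)$. Thus $\langle N,P_i\rangle=0$, which gives $\omega(N,P)=0$, and $\sigma(N,P)\ge0$. Next, $\omega(W,U)=\omega(W,P)$ and $\sigma(W,U)=\sigma(W,P)+\beta\nu(W)$. Finally $\nu(P)\le\nu(U)$ because the resolvent is a contraction. ∎

**Remark :** Let $A\in\mathcal M_h$ be linear and $\gamma>\sup h(x)/\sqrt x$. Then $u(t)=f_t(A)u(0)+\tilde f_t(A)\dot u(0)$, with entire functions $f_t,\tilde f_t$. On the closure of the numerical range these are bounded uniformly in $t$, and $zf_t(z)$, $z\tilde f_t(z)$ tend uniformly to $0$. By [12], the norm of $f(A)$ is at most a constant times the supremum of $|f|$ on the numerical range. Since $H=\ker A\oplus\overline{\mathrm{ran}\,A}$, the trajectory converges strongly. On the other hand, if $h(x)\ge\gamma\sqrt x$ for some $x>0$, multiplication by $x-i\gamma\sqrt x$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal M_h$ and has the periodic trajectory $e^{i\sqrt x\,t}$.

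We now turn to the nonlinear estimate. Write $(.,.)$ and $\|.\|$ for the scalar product and the norm of $L^2(\mathbb R;H)$, and $u_\tau=u(\cdot-\tau)$. Assume $A0=0$. For $u\in L^2(\mathbb R;H)$ and $g=Au$, set

$$V(\tau)=(g_\tau-g,u_\tau-u)\ge0,\qquad V=\sup_{\tau\in\mathbb R}V(\tau).$$

The next lemma says that a monotone operator almost commutes with averaging. We denote by $\check m$ the reflection of a measure $m$ on $\mathbb R$, and by $\|m\|_1$ its total variation.

**Lemma 2.2** *Let $\phi$ be a probability measure, $x=\phi*u$ and $d(\tau)=(g_\tau-Ax,u_\tau-x)\ge0$. Let $m,m'$ be finite signed measures, $m$ having zero total mass. Then*

$$\int d(\tau)\,\phi(d\tau)\le V,\qquad |(m*g,m'*u)+(m'*g,m*u)|\le\|m\|_1\|m'\|_1V. \tag{3}$$

*If moreover $|m|\le\ell\phi$, then*

$$|(Ax-\phi*g,\;m*u)|\le2\ell V, \tag{4}$$

$$|(A(\phi*u),m*u)+(A(\check\phi*u),\check m*u)|\le5\ell V. \tag{5}$$

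**Proof of lemma 2.2.** We have

$$(g_\tau,u_{\tau'})+(g_{\tau'},u_\tau)=2(g,u)-V(\tau-\tau').$$

Integration against $m\otimes m'$ gives the second part of (3). Next,

$$d(\tau)=(g,u)-(g_\tau,x)-(Ax,u_\tau)+(Ax,x).$$

Its integral against $\phi$ is $(g,u)-(\phi*g,\phi*u)=\frac12\iint V(\tau-\tau')\,\phi(d\tau)\phi(d\tau')$, which gives the first part. Its integral against $m$ is $-(m*g,\phi*u)-(Ax,m*u)$. Since $d\ge0$, this has modulus at most $\ell V$. Together with (3) for $m'=\phi$, we obtain (4). Finally $(\check\phi*g,\check m*u)=(m*g,\phi*u)$, so (5) follows from (3) and two applications of (4). ∎

**Lemma 2.3** *There is an absolute constant $c_1$ such that, if $\mathcal D(h)<+\infty$, $A\in\mathcal M_h$ and $A0=0$, then*

$$|(Au,\dot u)|\le c_1\sqrt{\mathcal D(h)\,V}\;\|\dot u\|\qquad\text{for all }u\in H^1(\mathbb R;H). \tag{6}$$

**Proof of lemma 2.3.** By density we may assume that $u$ is smooth with compact support. Fix $\mathcal D>\mathcal D(h)$ and put $X=\|\dot u\|^2$. In this proof $K$ denotes various absolute constants. It is enough to show that

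$$|(g,\dot u)|\le K(V+\mathcal DX). \tag{7}$$

Indeed, replacing $u(t)$ by $u(\lambda t)$ leaves the left side unchanged and turns $(V,X)$ into $(V/\lambda,\lambda X)$. One then optimizes in $\lambda$ and lets $\mathcal D\downarrow\mathcal D(h)$.

We first choose admissible pairs. Since $h(x)^2/x\le\int_x^\infty h(\xi)^2\xi^{-2}d\xi\le\mathcal D$, every pair $(k,\mathcal D/k)$ is admissible. For $k,b>0$ let

$$b(k)=\sup_{x\ge0}\,(h(x)-kx),\qquad k(b)=\sup_{x>0}\,(h(x)-b)^+/x .$$

The integrals of these two functions both equal the area of the set of non-admissible pairs in $]0,+\infty[^2$. If $h(x)>kx+b$ with $2^j\le x\le2^{j+1}$, then $k\le2^{-j}h(2^j)$ and $b\le2h(2^j)$. Consequently

$$\int_0^{\infty}b(k)\,dk=\int_0^{\infty}k(b)\,db\le\sum_{j\in\mathbb Z}2^{1-j}h(2^j)^2\le4\mathcal D. \tag{8}$$

Let $P_y(t)=y/(\pi(t^2+y^2))$ be the Poisson kernel and $U^y=P_y*u=e^{-y|\partial_t|}u$. The function $(t,y)\mapsto U^y(t)$ is harmonic, and $\|\partial_tU^y\|=\|\partial_yU^y\|\le\sqrt X$. Define

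$$\mathcal C(y)=(AU^y,\partial_tU^y),\qquad\mathcal J(y)=-(AU^y,\partial_yU^y),\qquad\mathcal L(y)=(P_y*g,\partial_tU^y).$$

We have to bound $\mathcal C(0)$.

*Step 1: high frequencies.* Integration by parts in $t$ and harmonicity give $\mathcal C'=-\int\omega\,dt$ and $\mathcal J'=-\int\sigma\,dt$ for almost every $y$. Thus $\mathcal J$ is nonincreasing, and it tends to $0$ at infinity, so $\mathcal J\ge0$. Apply (1) with the pair $(y,b(y))$ and use (8):

$$|\mathcal C(0)-\mathcal C(1)|\le\int_0^1\big(-y\mathcal J'(y)+2b(y)X\big)dy\le\int_0^1\mathcal J(y)\,dy+8\mathcal DX. \tag{9}$$

*Step 2: the integral of $\mathcal J$.* For $\alpha\in[-1,1]$ put $\phi_y=P_y(\cdot-\alpha y)$ and $v^y=\phi_y*u$. Consider the cone

$$x(s,y)=(1-s)u+sv^y,\qquad 0\le s,y\le1,$$

and let $W=Ax$. Green's formula on the square gives

$$-\int_0^1(Av^y,\partial_yv^y)\,dy=\int_0^1(W(s,1),u-v^1)\,ds+\iint\big[(W_y,x_s)-(W_s,x_y)\big]ds\,dy. \tag{10}$$

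We take the mean of (10) over $\alpha$. Since $-(Av^y,\partial_yv^y)=\mathcal J(y)+\alpha\,\mathcal C(y)$, the left side has mean $\int_0^1\mathcal J$. By monotonicity, the first term on the right is at most $(g,u-v^1)$. The sum of this quantity for $\alpha$ and $-\alpha$ is $\int V(\tau)\phi_1(\tau)d\tau\le V$.

For the last term we use (2) with $\lambda=k=y$ and $b=\mathcal D/y$. As $\|x_y\|\le2\sqrt X$ and $\|x_s\|\le2y\sqrt X$, the integrand is at most

$$(W_s,x_s)+y^2(W_y,x_y)+8\mathcal DX .$$

Now $\int_0^1(W_s,x_s)\,ds=(Av^y-g,v^y-u)=d(-\alpha y)$, where $d$ is the function of lemma 2.2 for $\phi=P_y$. Since $P_y\ge1/(2\pi y)$ on $[-y,y]$, its mean over $\alpha$ is at most $\pi V$ by (3). Moreover

$$\int_0^1y^2(W_y,x_y)\,dy=(W,x_y)\big|_{y=1}-\int_0^1\big(W,\partial_y(y^2x_y)\big)\,dy .$$

Each scalar product on the right has the form $(A(\phi*u),m*u)$. Here $\phi=(1-s)\delta_0+s\phi_y$, and $m$ is $s\,y\partial_y\phi_y$ or $s\,\partial_y(y^2\partial_y\phi_y)$. In both cases $m$ has zero mass and $|m|\le Ks\phi_y\le K\phi$. Changing $\alpha$ into $-\alpha$ reflects $\phi$ and $m$, so by (5) the mean over $\alpha$ is at most $KV$ in modulus. We have proved that

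$$\int_0^1\mathcal J(y)\,dy\le K(V+\mathcal DX). \tag{11}$$

*Step 3: low frequencies.* Since $|\partial_tP_1|\le P_1$, (4) gives

$$|\mathcal C(1)-\mathcal L(1)|\le2V. \tag{12}$$

Fix $y\ge1$ and set

$$m_1=\tfrac14y^2\partial_y^2P_y,\qquad m_2=\tfrac14y^2\partial_y\partial_tP_y,\qquad Z(y)=\|m_1*u\|^2+\|m_2*u\|^2 .$$

These kernels have zero mass, and $(m_1^2+m_2^2)^{1/2}=y^2/(2\pi|t+iy|^3)\le P_y/2$. From $\mathcal L(y)=(g,e^{-2y|\partial_t|}\dot u)$ and Plancherel's theorem we get

$$(m_1*g,m_2*u)-(m_2*g,m_1*u)=\frac{y^4}{64}\mathcal L'''(y),\qquad\int_0^\infty Z(y)\frac{dy}{y^3}=\frac X{32}. \tag{13}$$

Apply (1) to the flat disc $\xi\mapsto(P_y+\xi_1m_1+\xi_2m_2)*u$, $|\xi|\le1$. Write $n_\theta=m_1\cos\theta+m_2\sin\theta$, $n'_\theta=\partial_\theta n_\theta$ and $\psi_\theta=P_y+n_\theta$. For any admissible $(k,b)$, Green's formula yields

$$\Big|\int_0^{2\pi}(A(\psi_\theta*u),n'_\theta*u)\,d\theta\Big|\le k\int_0^{2\pi}(A(\psi_\theta*u),n_\theta*u)\,d\theta+\pi bZ(y).$$

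The kernel $\psi_\theta$ is a probability density that dominates $|n_\theta|$ and $|n'_\theta|$. By (4), we may replace $A(\psi_\theta*u)$ by $\psi_\theta*g$ in each integrand, with an error of at most $2V$. The integral on the left then becomes $\pi y^4\mathcal L'''(y)/64$. The one on the right becomes $\pi\sum_i(m_i*g,m_i*u)$, which is at most $KV$ by (3). Therefore

$$y^4|\mathcal L'''(y)|\le K\big((1+k)V+bZ(y)\big).$$

We choose $b=\mathcal D/y$ and $k=k(\mathcal D/y)$. On the Fourier side one checks that $\mathcal L(1)=-\frac12\int_1^\infty(y-1)^2\mathcal L'''(y)\,dy$. With (8) and (13), this gives

$$|\mathcal L(1)|\le KV\int_1^\infty\big(1+k(\mathcal D/y)\big)\frac{dy}{y^2}+K\mathcal D\int_1^\infty Z(y)\frac{dy}{y^3}\le K(V+\mathcal DX). \tag{14}$$

Inequality (7) follows from (9), (11), (12) and (14). ∎

## 3 The main result

We set $c=2c_1$. Recall that $A_2$ is $\beta$-cocoercive if $\langle A_2v-A_2w,v-w\rangle\ge\beta|A_2v-A_2w|^2$ for all $v,w$. When $A_2=0$ we take $\beta=+\infty$.

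**Theorem 3.1** *Let $h$ be a profile with $\mathcal D(h)<+\infty$. Let $A=A_1+A_2$, where $A_1\in\mathcal M_h$ and $A_2$ is $\beta$-cocoercive, and assume that $S=A^{-1}(0)$ is nonempty. Suppose that*

$$\gamma>\gamma_*:=\beta^{-1/2}+c\sqrt{\mathcal D(h)} .$$

*Then, for all Cauchy data $u_0,v_0\in H$, the solution $u\in\mathcal C^2([0,+\infty[;H)$ of (HBF) satisfies:*

*(i) $\dot u$ and $\ddot u$ belong to $L^2(0,+\infty;H)$;*

*(ii) $\dot u(t)\to0$ and $\ddot u(t)\to0$ as $t\to+\infty$;*

*(iii) $u(t)$ converges weakly to a point of $S$.*

**Proof of theorem 3.1.** The Cauchy–Lipschitz theorem gives a unique global solution. After a translation we may assume $0\in S$. Moving a constant from $A_1$ to $A_2$, we may also assume $A_10=A_20=0$. Let $L$ be a Lipschitz constant of $A$. For $0<\varepsilon\le1$ and $\mu\ge\gamma$, consider the auxiliary equation

$$\ddot w+\mu\dot w+Aw+\varepsilon w=0. \tag{15}$$

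We begin with an a priori estimate. Let $w\in H^2(\mathbb R;H)$ be arbitrary, let $f$ be the left side of (15), and set

$$X=\|\dot w\|^2,\qquad F=|(f,\dot w)|+\sup_\tau|(f,w_\tau)| .$$

Taking the scalar product of $f$ with $w$ gives

$$\beta\|A_2w\|^2+\varepsilon\|w\|^2\le X+F,$$

the first term being absent if $A_2=0$. Taking the scalar product of $f_\tau-f$ with $w_\tau-w$ gives

$$(A_1w_\tau-A_1w,w_\tau-w)\le\|\dot w_\tau-\dot w\|^2+4F\le4(X+F).$$

We can therefore apply lemma 2.3 to $A_1$ with $V\le4(X+F)$. The scalar product of $f$ with $\dot w$ then yields

$$\mu X=(f,\dot w)-(A_1w,\dot w)-(A_2w,\dot w)\le F+\gamma_*\sqrt{X(X+F)}\le F+\gamma_*(X+F).$$

Hence

$$X\le\frac{1+\gamma_*}{\gamma-\gamma_*}\,F. \tag{16}$$

Since $F\le\|f\|(\|w\|+\|\dot w\|)$ and $\varepsilon\|w\|^2\le X+F$, we also get

$$\|w\|+\|\dot w\|\le K_\varepsilon\|f\|, \tag{17}$$

with $K_\varepsilon$ independent of $w$ and of $\mu\ge\gamma$.

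Next we claim that, for every $\mu\ge\gamma$, all solutions of (15) on $[0,+\infty[$ belong to $H^2(0,+\infty;H)$. Along a solution,

$$\frac12\frac d{dt}\big(|\mu w+\dot w|^2+|\dot w|^2\big)\le-\mu\varepsilon|w|^2+2(L+1)|w||\dot w|-\mu|\dot w|^2,$$

so the claim holds for large $\mu$. Suppose that it holds for $\mu'$, and let $\gamma\le\mu<\mu'\le\mu+1/(2K_\varepsilon)$. Take a solution $w$ with friction $\mu$. Extend it to $t<0$ by $\chi(t)(w(0)+t\dot w(0))$, where $\chi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $]-\infty,-1]$. This produces a forcing term $f_0$ supported in $[-1,0]$.

Let $w^T$ agree with $w$ up to time $T$ and solve the equation with friction $\mu'$ afterwards. Then $w^T\in H^2(\mathbb R;H)$. Its forcing term for the friction $\mu$ is $f_0-(\mu'-\mu)\dot w^T1_{t>T}$. By (17),

$$\|w^T\|+\|\dot w^T\|\le2K_\varepsilon\|f_0\| .$$

Letting $T\to+\infty$ and using (15), we obtain $w\in H^2$. Finitely many such steps prove the claim.

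Now let $w^\varepsilon$ solve (15) with $\mu=\gamma$ and Cauchy data $u_0,v_0$, and extend it to $t<0$ as above. Its forcing term is supported in $[-1,0]$ and bounded independently of $\varepsilon$. With $M=\sup|w^\varepsilon|<+\infty$, (16) gives

$$\|\dot w^\varepsilon\|^2\le K(1+M).$$

For $t\ge0$ the function $q=\frac12|w^\varepsilon|^2$ satisfies $\ddot q+\gamma\dot q\le|\dot w^\varepsilon|^2$. Two integrations give

$$M^2\le K(1+\|\dot w^\varepsilon\|^2).$$

The constants do not depend on $\varepsilon$, so $\|\dot w^\varepsilon\|$ is bounded. As $\varepsilon\to0$, $\dot w^\varepsilon\to\dot u$ uniformly on bounded intervals of $[0,+\infty[$. Therefore $\dot u\in L^2(0,+\infty;H)$.

Differentiating (HBF) shows that $\frac d{dt}\ddot u+\gamma\ddot u=-\frac d{dt}Au$ is square integrable. Hence $\ddot u$ and $\dot u$ belong to $H^1(0,+\infty;H)$, which proves (i) and (ii). For (iii) we use the following classical statement.

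**Lemma 3.1 (Opial [14])** *Let $u:[0,+\infty[\to H$ and let $S\subset H$ be nonempty. Assume that $|u(t)-z|$ has a finite limit for each $z\in S$, and that every weak sequential cluster point of $u(t)$ as $t\to+\infty$ lies in $S$. Then $u(t)$ converges weakly to a point of $S$.*

**End of the proof of theorem 3.1.** For $z\in S$, the function $q=\frac12|u-z|^2$ satisfies $\ddot q+\gamma\dot q\le|\dot u|^2$. The right side is integrable, so $(\dot q)^+$ is integrable and $q$ has a limit. By (ii), $Au(t)\to0$ strongly. The graph of the maximal monotone operator $A$ is sequentially weak–strong closed, so the weak cluster points of $u$ lie in $S$. Lemma 3.1 applies. ∎

**Remarks :** 1) For the angle-bounded profile $h(x)=\min(kx,b)$, with $k,b>0$, we have $\mathcal D(h)=2kb$. Thus $\gamma>c\sqrt{2kb}$ suffices, whereas $\gamma=\sqrt{kb}$ allows a planar periodic orbit. This covers the Lipschitz $n$-cyclically monotone operators, $n\ge3$ (see [7]), whose derivatives have skew parts of norm at most $b$. One takes $k=\tan(\pi/n)$. Indeed, for affine $U$ the planar map $(\langle AU,U_1\rangle,\langle AU,U_2\rangle)$ is $n$-cyclically monotone, and so are its derivatives. Asplund's characterization of such matrices [2] gives $|\omega|\le\sigma\tan(\pi/n)$, and lemma 2.1 (i) applies.

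2) Let $B\in\mathcal M_h$ and suppose that the variational inequality $Bv+N_C(v)\ni0$ has a solution. By lemma 2.1 (iii), the Yosida approximation of $B+N_C$ of any index $\lambda$ belongs to $\mathcal M_h$, and it has the same zeros. So $\gamma>c\sqrt{\mathcal D(h)}$ works for all $C$ and all $\lambda$. Its $\lambda$-cocoercivity alone would require $\gamma>\lambda^{-1/2}$.

3) The direct sum of the matrices

$$\begin{pmatrix}j^{-6}&j^{-1}\\-j^{-1}&1\end{pmatrix},\qquad j\ge1,$$

belongs to $\mathcal M_h$ for $h(x)=2\min(x^{2/3},1)$, and $\mathcal D(h)<+\infty$. This operator is not cocoercive. Hence it is not the sum of a Lipschitz convex gradient and a cocoercive operator either.

## 4 The converse result

We call a profile *regular* if, for each real $\alpha$, the function $x^{-\alpha}h(x)$ is monotone on some interval $]0,x_\alpha[$. This holds when $h$ is, near $0$, a product of powers of $x$ and of iterated logarithms.

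**Theorem 4.1** *Let $h$ be a regular profile with $\int_0^1h(x)^2x^{-2}dx=+\infty$, and let $\beta,\gamma>0$ satisfy $\beta\gamma^2<1$. Then there is a $\beta$-cocoercive operator $A\in\mathcal M_h$ on $\ell^2$, with $A0=0$, for which (HBF) has an unbounded trajectory.*

The idea is to let a point travel ever more slowly along a curve of the unit sphere, driven by a chain of planar rotations that do almost no radial work. Inertia then pushes the point outwards at a relative rate proportional to the square of its speed. The divergence of the integral allows this rate to be non-integrable.

**Proof of theorem 4.1.** *Step 1: the time scale.* There is a nondecreasing $\rho:\,]0,1/\beta]\to\,]0,+\infty[$ such that

$$\rho(x)\sqrt x\le h(x),\qquad\lim_{x\to0}\rho(x)=0,\qquad\lim_{x\to0}\frac{\rho(2x)}{\rho(x)}=1,\qquad\int_0\rho(x)^2\frac{dx}x=+\infty .$$

If $h(x)/\sqrt x\to0$, we take this quotient near $0$. It is nondecreasing there by regularity. For $\alpha>1/2$ the function $x^{-\alpha}h(x)$ is nonincreasing near $0$, since otherwise $h(x)=O(x^\alpha)$ and the integral would converge. This gives the third property. If $h(x)/\sqrt x$ does not tend to $0$, it is bounded below near $0$, and we take $|\log x|^{-1/2}$. In both cases we continue $\rho$ by a constant from a sufficiently small $x$ on.

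Mollifying $\log\rho$ in the variable $\log x$, we obtain a smooth $\eta>0$ on some $[T,+\infty[$ with

$$\eta(t)\sim\frac{\rho(t^{-2})^2}{400\gamma},\qquad t^j\eta^{(j)}(t)=o(\eta(t))\quad(j\ge1).$$

Set

$$\kappa=1-\beta\gamma^2,\quad\vartheta=\sqrt{\eta/t},\quad s(t)=1+\int_T^t\vartheta,\quad r(t)=\exp\Big(\frac\kappa{2\gamma}\int_T^t\vartheta^2\Big),\quad a(t)=\frac2{t^2}.$$

Then $\vartheta=t^{-1/2+o(1)}$, $\dot\vartheta\sim-\vartheta/(2t)$, $s=t^{1/2+o(1)}$ and $r=t^{o(1)}$. The divergence of the integral gives $r(t)\to+\infty$.

We write $O_q$ for any function bounded by $t^{-q+o(1)}$ whose derivative is bounded by $t^{-q-1/2+o(1)}$.

*Step 2: the trajectory.* Let $(e_n)_{n\ge0}$ be the standard basis of $\ell^2$. Let $z(s)$ be the vector of square roots of the Poisson weights with mean $s^2$, that is, the classical coherent state $z_n(s)=e^{-s^2/2}s^n/\sqrt{n!}$. It satisfies

$$\langle z(s),z(s+d)\rangle=e^{-d^2/2},\qquad\sqrt{n+1}\,z_{n+1}=sz_n,\qquad z_n'=\sqrt n\,z_{n-1}-\sqrt{n+1}\,z_{n+1}. \tag{18}$$

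In particular all derivatives of $z$ have constant norm, and $|z|=|z'|=1$.

Put $p(t)=r(t)z(s(t))$, so that $p^{(j)}=O_{j/2}$. Let $u$ be any solution of the linear equation

$$u+\beta(\ddot u+\gamma\dot u)=p,$$

and set $g=(u-p)/\beta$. Thus $\ddot u+\gamma\dot u+g=0$. The function $f=g+\gamma\dot p+\kappa\ddot p$ satisfies

$$f+\beta(\ddot f+\gamma\dot f)=\beta\big(\gamma(1+\kappa)p^{(3)}+\kappa p^{(4)}\big).$$

This equation is exponentially stable. Applying this to $f$ and to $\dot f$, we find $f=O_{3/2}$. Since $\gamma\dot r=\kappa r\vartheta^2/2$, it follows that

$$g=-\gamma r\vartheta z'+\kappa r\vartheta^2\mathbf n+O_{3/2},\qquad\mathbf n:=-z''-\tfrac12z .$$

By (18), $\langle\mathbf n,z'\rangle=0$ and $\langle\mathbf n,z\rangle=1/2$. Let $\tilde z=2z-z_0e_0$, and define

$$v=-\frac{\langle g-ra\tilde z,\dot p\rangle}{r^2\vartheta},\qquad R=g-r(a\tilde z-vz'). \tag{19}$$

Since $\dot p=\dot rz+r\vartheta z'$, we obtain

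$$\langle R,\dot p\rangle=0,\qquad v=\gamma\vartheta+O_{3/2},\qquad R=\kappa r\vartheta^2(\mathbf n+E)\ \text{ with }E(t)\to0. \tag{20}$$

We may regard $a$ and $v$ as functions of $s$. Then $v_s=\dot v/\vartheta\sim-\gamma/(2t)$ and $v^2/|v_s|\sim2\gamma\eta$. Also $a_s^2(1+s^2)=t^{-4+o(1)}$, while $a|v_s|=t^{-3+o(1)}$. For large $t$ we therefore have

$$v>0>v_s,\qquad a_s^2(1+s^2)\le a|v_s|,\qquad\sqrt2\Big(\frac{2v}{\sqrt{|v_s|}}+\sqrt a\Big)\le\frac14\rho(a/2). \tag{21}$$

*Step 3: the constraint.* Fix $M>1$. Take $t_0$ large, define $t_1$ by $r(t_1)=Mr(t_0)$, and let $C$ be the closed convex hull of $\{0\}\cup p([t_0,t_1])$. We claim that

$$R(t)\in N_C(p(t))\qquad\text{for }t_0\le t\le t_1. \tag{22}$$

Fix such a $t$. For $d=s(t')-s(t)$ set

$$\psi(d)=\frac{\langle\mathbf n(t)+E(t),p(t')\rangle}{r(t)}=\frac{r(t')}{r(t)}\Big(\psi_0(d)+\langle E(t),z(s(t)+d)\rangle\Big),$$

where $\psi_0(d)=(\frac12-d^2)e^{-d^2/2}$.

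As $t_0\to+\infty$, the ratio $r(t')/r(t)$ tends to $1$ in $\mathcal C^2([-1,1])$ as a function of $d$, uniformly in $t$. Hence $\psi\to\psi_0$ in that space. The function $\psi_0$ has a unique, nondegenerate maximum at $0$, and $\psi'(0)=0$ by (20). So for large $t_0$ we have $\psi(0)>1/4$ and $\psi\le\psi(0)$ on $[-1,1]$.

If $|d|\ge1$ and $t'\in[t_0,t_1]$, then $\psi_0(d)<0$, so $\psi(d)\le M|E(t)|<1/4$. Thus the linear form $\langle R(t),\cdot\rangle$ attains its maximum over $C$ at $p(t)$, which is (22).

*Step 4: the operator.* Identify the plane spanned by $e_n,e_{n+1}$ with $\mathbb C$. By (18), the component $\zeta=x_n+ix_{n+1}$ of any $x\in C$ lies in the convex sector

$$\Gamma_n=\big\{|\zeta|e^{i\theta}:\ 0<\theta<\pi/2,\ \ s:=\sqrt{n+1}\tan\theta\in[s(t_0),s(t_1)]\big\}.$$

On $\Gamma_n$ define the positively homogeneous Lipschitz map

$$G_n(\zeta)=(a(s)-iw)\zeta,\qquad w=\sqrt{n+1}\,v(s).$$

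By (18) and (19),

$$\sum_{n\ge0}G_n(p)=r(a\tilde z-vz')=g-R, \tag{23}$$

and the series converges uniformly on $[t_0,t_1]$.

Put $\Lambda=-dw/d\theta=|v_s|(n+1+s^2)$. In the polar frame, the derivative of $G_n$ at $\zeta\ne0$ is

$$\begin{pmatrix}a&a_\theta+w\\-w&a+\Lambda\end{pmatrix}.$$

By (21),

$$a_\theta^2=a_s^2\,\frac{(n+1+s^2)^2}{n+1}\le a_s^2(1+s^2)(n+1+s^2)\le a\Lambda .$$

So the quadratic form of this matrix is at least $\frac a2|\xi|^2+\frac\Lambda2\xi_\theta^2$, where $\xi_\theta$ is the angular component of $\xi$. In particular $G_n$ is monotone.

Let $Q$ be a Lipschitz map with values in $\Gamma_n$, and write $\omega_n,\sigma_n,\nu_n$ for the quantities attached to $(G_nQ,Q)$. They vanish almost everywhere on $\{Q=0\}$. Elsewhere $\sigma_n\ge\frac a2\nu_n$, and the area $\det(Q_1,Q_2)$ has modulus at most $\sqrt{2\nu_n\sigma_n/\Lambda}$. By (21),

$$|\omega_n|\le|2w+a_\theta|\sqrt{2\nu_n\sigma_n/\Lambda}\le\tfrac14\rho(a/2)\sqrt{\nu_n\sigma_n}.$$

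We deduce that

$$|\omega_n|\le\frac{h(x)}4\Big(\frac{\sigma_n}x+\nu_n\Big)\qquad\text{for all }0<x\le1/\beta. \tag{24}$$

For $x\ge a/2$ this follows from $h(x)\ge\rho(a/2)\sqrt x$. For $x<a/2$ it follows from $h(x)/x\ge\rho(a/2)/\sqrt{a/2}$ and $\sigma_n\ge\frac a2\nu_n$.

Let $B_N=\sum_{n<N}G_n$ on $C$, and let $A_N$ be the Yosida approximation of index $\beta$ of $B_N+N_C$. It is $\beta$-cocoercive and $A_N0=0$. Each coordinate belongs to at most two planes. Summing (24) and using lemma 2.1 (iii), we obtain for $A_N$

$$|\omega|\le\frac{h(x)}2\Big(\frac\sigma x+\nu\Big)\qquad\text{for all }0<x\le1/\beta .$$

As $A_N$ is $1/\beta$-Lipschitz, we may choose $x=\sigma/\nu$, or let $x\to0$ if $\sigma=0$. This gives $|\omega|\le\nu h(\sigma/\nu)$, that is, $A_N\in\mathcal M_h$.

*Step 5: conclusion.* Put $g_N=B_Np+R$. By (22), $A_N(p+\beta g_N)=g_N$. By (23), $g_N\to g$ uniformly on $[t_0,t_1]$. Since $u=p+\beta g$, we have $|A_Nu-g|\le2|g_N-g|$. By Gronwall's lemma, the trajectory of $A_N$ with Cauchy data $u(t_0),\dot u(t_0)$ converges to $u$ uniformly on $[t_0,t_1]$.

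Take $t_0$ large and then $N$ large. This trajectory starts with $|u(t_0)|+|\dot u(t_0)|\le2r(t_0)$ and reaches a norm of at least $Mr(t_0)/2$.

The dilations $A\mapsto\lambda A(\cdot/\lambda)$ preserve $\mathcal M_h$ and $\beta$-cocoercivity. With $M=4^{j+1}$ we thus get, for each $j\ge1$, a $\beta$-cocoercive $A^{(j)}\in\mathcal M_h$ vanishing at $0$. It has a trajectory whose Cauchy data have norm at most $2^{-j}$ and which reaches the norm $2^j$.

The direct sum $A=\bigoplus_jA^{(j)}$ acts on a separable Hilbert space and is $\beta$-cocoercive. It belongs to $\mathcal M_h$ because the inequalities (1) add. The trajectory whose components are the ones just constructed is unbounded. ∎

An unbounded trajectory cannot converge weakly. Putting the two theorems together, we get the following criterion.

**Corollary 4.1** *Let $h\neq0$ be a bounded regular profile.*

*(a) There exists $\gamma>0$ such that all trajectories of (HBF) converge weakly, for every Hilbert space and every $A\in\mathcal M_h$ having a zero, if and only if $\int_0^1h(x)^2x^{-2}dx<+\infty$.*

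*(b) Consider the contractions $T$ of Hilbert spaces that have a fixed point and satisfy $I-T\in\mathcal M_{\varepsilon h}$. Let $\gamma(\varepsilon)$ be the supremum of the frictions for which one of them has a trajectory of $\ddot u+\gamma\dot u+u-Tu=0$ that does not converge weakly. If the integral in (a) diverges, then $\gamma(\varepsilon)=\sqrt2$ for every $\varepsilon>0$. If it converges, then*

$$\varepsilon h(1)\le\gamma(\varepsilon)\le c\,\varepsilon\sqrt{\mathcal D(h)}\qquad\text{for }0<\varepsilon\le1/h(1).$$

**Proof of corollary 4.1.** Since $h$ is bounded, the integral defining $\mathcal D(h)$ converges at infinity. So (a) follows from theorems 3.1 and 4.1.

For (b), recall that $T$ is a contraction exactly when $I-T$ is $\frac12$-cocoercive. Theorem 3.1 gives both $\gamma(\varepsilon)\le\sqrt2$ and the upper bound in the convergent case. In the divergent case, theorem 4.1 with $\beta=1/2$ gives $\gamma(\varepsilon)\ge\sqrt2$. Finally, multiplication by $i\varepsilon h(1)$ is a contraction of $\mathbb C$ in the class considered, and it has the trajectory $e^{it}$ when $\gamma=\varepsilon h(1)$. ∎

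**Remark :** Theorem 4.1 uses infinite dimension, and it concerns only the behavior of $h$ at $0$. We do not know whether its regularity assumption can be dropped, and we have not tried to find the best constant $c$. It would also be interesting to know whether the same integral governs the discretized versions of (HBF).
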